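\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\E{\mathcal{E}}
\def\d{\,\mathsf{d}}
\def\<{\langle}
\def\>{\rangle}

\title{Strong Duality for Time Constrained Impression Contracts --\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the duality theorem of Kinnear, Mazumdar and
Marbach for a bidder who must fill impression contracts by their
deadlines in first or second price auctions. For supply curves that are
continuous and increasing in the bid and integrable in time, and under
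strict feasibility, the continuous time problem and its finite dual have
solutions and equal values. The proof maximizes the dual first. A nearest
point argument in a polytope then gives the allocation, and the
intermediate value theorem gives the bids. It needs no weak compactness
and no multiplier theorem, and it dispenses with the convexity of
acquisition costs assumed in the original. The solution is square
integrable whenever the supply curves are square integrable in time. The
original statement leaves regularity in time unspecified, and we show
that this last condition cannot be omitted.
\end{abstract}

\section{Introduction}
Much online advertising is sold one impression at a time, by auction. An
intermediary that has promised its clients fixed numbers of impressions,
of specified types and by specified dates, must decide at each moment
what to bid and which client should receive what it wins. Prices and
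traffic vary through the day, so the search for a cheapest plan is an
optimization over functions of time.

Kinnear, Mazumdar and Marbach \cite{kmm} showed that this search is
governed by one number per contract, its \textit{pseudo-bid}. Their main
result, the proposition entitled ``Duality'', identifies a finite dual
problem. It asserts that, for convex acquisition costs and strictly
adequate supply, both problems have solutions and their values agree.
This paper gives an elementary proof of that result.

\paragraph{Related Work}
The static contract problem was studied by Tillberg, Marbach and Mazumdar
\cite{tmm}. Deadlines and time varying supply were added in \cite{kmm20},
for second price auctions with smooth supply curves, by means of the
Pontryagin maximum principle. The proof in \cite{kmm}, the work closest
to ours, covers both auction types. It establishes convexity of the
acquisition costs (under a $2$-concavity hypothesis for first price
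auctions) and reduces to one bid per item type. It then obtains a primal
solution by the direct method in $L_2$, and closes the duality gap with
Banach space multiplier theorems from \cite{clarke}. The convex approach
is developed further in \cite{thesis,kmm24}; we know these two works only
from their abstracts and do not compare with their proofs.

The individual ideas used here are classical. Recovering a primal
solution from a finite dual is the method of partially finite programming
\cite{bl,cm}. In advertising it appears in \cite{lobos}, where zero
duality gap is proved for differentiable curves with strictly increasing
marginal cost, and in \cite{kkw}, under assumptions that make the dual
differentiable. Our dual need not be differentiable, since contracts can
tie and so can bids. We handle ties with a Danskin-type directional
derivative \cite{danskin} and the nearest point argument familiar from
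proofs of the separation theorem. That overbidding does not pay is an
observation going back to Vickrey \cite{vickrey}. That convexity can be
dispensed with when time is a continuum is known from Aumann and Perles
\cite{ap}. Results of that kind usually rest on Lyapunov's convexity
theorem, whose place is taken here by a single switching time.

\paragraph{Contributions}
We prove existence and strong duality together, by constructing a
feasible plan whose cost equals the maximum of the dual. The tools are
the extreme value theorem in finite dimensions, one-sided derivatives of
convex functions of one variable, dominated convergence, and the
intermediate value theorem. No result from the works above is invoked.
The convexity lemma, the reduction to one bid per type, the direct method
and the multiplier theorem all drop out, and no measurable selection or
minimax theorem replaces them. As a by-product, the first price result
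holds without $2$-concavity. We make explicit a hypothesis that
\cite{kmm} does not state: supply at each fixed bid is integrable in
time, and square integrable if an $L_2$ solution is wanted.

\paragraph{Outline}
Sections \ref{sec:curves} and \ref{sec:problem} recall the model. Section
\ref{sec:cell} treats one item type between consecutive deadlines, and
Section \ref{sec:duality} states the main result, Proposition
\ref{prop:duality}. Section \ref{sec:regularity} explains the
integrability hypothesis, and Section \ref{sec:conclusion} concludes. The
complete proof of the main result is Appendix \ref{app:main}.

\section{The Optimal Bidding Problem}
We use the model of \cite{kmm}. There are item types $j\in[M]$ and
contracts $i\in[N]$. Contract $i$ calls for $C_i\ge0$ items, with types
in $\A_i\subseteq[M]$, by time $T_i$, where
$0=T_0<T_1\le\dots\le T_N$. Put $\B_j=\{i: j\in\A_i\}$, discard any type
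for which this set is empty, and let $T^j=\max_{i\in\B_j}T_i$.

A \textit{cell} is a pair $(j,k)\in[M]\times[N]$ with $T_k\le T^j$. Its
time interval and its set of eligible contracts are
\[
  I_k=[T_{k-1},T_k),\qquad
  \B_{jk}=\{i\in\B_j : T_i\ge T_k\}\ne\emptyset .
\]
Sums over $j,k$ run over cells. Equal deadlines give empty intervals,
which are harmless. We write $x_+=\max(x,0)$, coordinatewise for vectors,
and omit $j$ and $t$ when they are fixed.

\subsection{Supply Curves and Costs}
\label{sec:curves}
A bid $x$ at time $t$ wins items of type $j$ at the rate $W_j(x,t)$.

\begin{assumption}[Supply Curves]
\label{ass:W}
For each $t$, the function $W_j(\cdot,t)$ is positive and continuous on
$\R$, with limit $0$ at $-\infty$. It is either strictly increasing and
unbounded, or strictly increasing up to some bid and constant from there
on. For each $x$, the function $W_j(x,\cdot)$ is integrable on $[0,T^j]$.
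\end{assumption}

The rate of spending $f_j(x,t)$ is zero for $x\le0$. For $x\ge0$ it is,
according to the auction,
\[
  f^{1st}(x)=xW(x),\qquad
  f^{2nd}(x)=\int_0^x u\d W(u)=xW(x)-\int_0^xW(u)\d u .
\]
In both cases $f$ is continuous and non-decreasing in $x$, measurable in
$t$, and satisfies $0\le f(x)\le x_+W(x)$. It is also immediate from the
formulas that
\begin{equation}
\label{eqn:overbid}
  f(x)-f(p)\ge p\,\bigl[W(x)-W(p)\bigr]\qquad(0\le p\le x).
\end{equation}

For $s>0$ let $W^{-1}(s)$ be the least $x$ with $W(x)\ge s$, or $+\infty$
if there is none. The \textit{acquisition cost} is
$\Lambda(s)=f(W^{-1}(s))$ on the range of $W$. It is extended by $0$ for
$s\le0$ and by $+\infty$ above the range. Thus $\Lambda$ vanishes on
$(-\infty,W(0)]$, is continuous on the interval where it is finite, and
satisfies
\begin{equation}
\label{eqn:cheapest}
  \Lambda(W(x))\le f(x).
\end{equation}
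Since $W^{-1}(s,t)\le x$ exactly when $s\le W(x,t)$, both $W^{-1}$ and
$\Lambda$ are jointly measurable. The conjugate of $\Lambda$ is
$\Lambda^*(p)=\sup_{s\in\R}[ps-\Lambda(s)]$. We write
$p\in\partial\Lambda(s)$ when $s$ attains this supremum; for convex
$\Lambda$ this is the usual subdifferential.

\subsection{Problem Definition}
\label{sec:problem}
All paths are measurable, and variables with index $i$ vanish for
$t\ge T_i$. The bidder chooses bids $x_{ij}(t)$ and allocation
probabilities $\gamma_{ij}(t)$ to solve
\begin{equation}
\label{eqn:TP}
\begin{aligned}
  \underset{x,\gamma}{\text{minimize}}\quad
    &\sum_{i=1}^N\sum_{j\in\A_i}\int_0^{T_i}\gamma_{ij}(t)f_j(x_{ij}(t),t)\d t\\
  \text{subject to}\quad
    &\sum_{j\in\A_i}\int_0^{T_i}\gamma_{ij}(t)W_j(x_{ij}(t),t)\d t\ge C_i,\\
    &\sum_{i\in\B_j}\gamma_{ij}(t)\le1,\quad\gamma_{ij}(t)\ge0 .
\end{aligned}
\tag{$TP$}
\end{equation}
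The corresponding problem for rates of acquisition is
\begin{equation}
\label{eqn:P}
\begin{aligned}
  \underset{s,r}{\text{minimize}}\quad
    &\sum_{j=1}^M\int_0^{T^j}\Lambda_j(s_j(t),t)\d t\\
  \text{subject to}\quad
    &\sum_{j\in\A_i}\int_0^{T_i}r_{ij}(t)\d t\ge C_i,\\
    &\sum_{i\in\B_j}r_{ij}(t)=s_j(t),\quad r_{ij}(t)\ge0 .
\end{aligned}
\tag{$P$}
\end{equation}
In either problem, a \textit{plan} is a choice of paths obeying the last
line. Its \textit{cost} is the objective, and its \textit{delivery} $z_i$
is the left side of the constraint involving $C_i$. A plan for
\eqref{eqn:P} of finite cost becomes a plan for \eqref{eqn:TP}, with the
same cost and deliveries, through
\begin{equation}
\label{eqn:bids}
  x_{ij}(t)=W_j^{-1}(s_j(t),t),\qquad\gamma_{ij}(t)=r_{ij}(t)/s_j(t)
  \qquad(t<T_i).
\end{equation}
Here we set $x_{ij}=\gamma_{ij}=0$ where $s_j(t)=0$, and on the null set
where $\Lambda_j(s_j(t),t)=\infty$.

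\subsection{Acquisition Costs in One Cell}
\label{sec:cell}
Suppose that each item could be resold at a price $p\in\R$. The best rate
of profit, and the best profit over a cell, would be
\[
  h_j(p,t)=\sup_{s\ge0}\bigl[ps-\Lambda_j(s,t)\bigr],\qquad
  H_{jk}(p)=\int_{I_k}h_j(p,t)\d t .
\]
As a supremum of non-decreasing affine functions, $h_j(\cdot,t)$ is
convex and non-decreasing. It vanishes for $p\le0$ and equals
$\Lambda_j^*(p,t)$ for $p\ge0$. Superscripts $-$ and $+$ will denote left
and right derivatives in $p$. The next proposition says that any quantity
between the two slopes of $H_{jk}$ can be bought while earning the best
profit.

\begin{proposition}[One Cell]
\label{prop:cell}
Under Assumption \ref{ass:W}, $H_{jk}$ is finite, convex and
non-decreasing on $\R$, and vanishes for $p\le0$. If $p\ge0$ and
$H_{jk}^-(p)\le q\le H_{jk}^+(p)$, there is a measurable function $s$ on
$I_k$ with $0\le s(t)\le W_j(p,t)$ and
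\[
  \int_{I_k}s(t)\d t=q,\qquad
  \int_{I_k}\Lambda_j(s(t),t)\d t=pq-H_{jk}(p).
\]
\end{proposition}

\subsection{Duality in Continuous Time}
\label{sec:duality}
The dual problem has one variable for each contract and one for each
cell:\footnote{As printed in \cite{kmm}, the constraint on $\mu_{jk}$
ranges over contracts with $T_i>T_k$, and $\mu$ is placed in $\R^M$. We
use the indexing that the derivation there produces: one multiplier per
cell, constrained by the contracts active during $I_k$.}
\begin{equation}
\label{eqn:D}
\begin{aligned}
  \underset{\rho,\mu}{\text{maximize}}\quad
    &\sum_{i=1}^N\rho_iC_i-\sum_{j,k}\int_{I_k}\Lambda_j^*(\mu_{jk},t)\d t\\
  \text{subject to}\quad
    &\mu_{jk}\ge\rho_i\ \ (i\in\B_{jk}),\qquad\rho_i\ge0 .
\end{aligned}
\tag{$D$}
\end{equation}
Let $V^\star$, $P^\star$ and $D^\star$ be the values of \eqref{eqn:TP},
\eqref{eqn:P} and \eqref{eqn:D}. The strict feasibility condition of
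\cite{kmm} is the following.

\begin{assumption}[Adequate Supply]
\label{ass:supply}
Some plan for \eqref{eqn:TP}, with a constant bid for each type and with
allocations constant on each $I_k$, has $z_i>C_i$ for every $i$.
\end{assumption}

\begin{proposition}[Duality]
\label{prop:duality}
Consider a first or second price auction satisfying Assumption
\ref{ass:W}. The functions $\Lambda_j(\cdot,t)$ need not be convex.
\begin{enumerate}[label=(\alph*)]
\item Problem \eqref{eqn:D} is a finite convex problem, and
  $D^\star\le V^\star\le P^\star$.
\item Under Assumption \ref{ass:supply}, all three problems have
  solutions, and
  \[
    -\infty<D^\star=V^\star=P^\star<\infty .
  \]
  The solutions can be chosen so that
  \[
    \mu_{jk}=\max_{i\in\B_{jk}}\rho_i,\qquad
    0\le r_{ij}(t)\le s_j(t)\le W_j(\mu_{jk},t)\quad(t\in I_k).
  \]
  In particular, $s$ and $r$ are in $L_2$ if
  $W_j(x,\cdot)\in L_2[0,T^j]$ for all $j$ and $x$.
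\item Under Assumption \ref{ass:supply}, let $(s,r)$ and $(\rho,\mu)$ be
  any solutions of \eqref{eqn:P} and \eqref{eqn:D}. Then
  \eqref{eqn:bids} solves \eqref{eqn:TP}, and
  $\mu_{jk}\in\partial\Lambda_j(s_j(t),t)$ for almost every $t\in I_k$.
\end{enumerate}
\end{proposition}

The idea of the proof is to maximize the dual and offer the supply of
each cell to its eligible contracts with the highest pseudo-bid $\rho_i$.
Among all ways of sharing that supply, take one whose deliveries $z$ are
nearest to $C$. Moving $\rho$ in the direction $C-z$ raises the dual
objective at a rate of at least $\|C-z\|^2$, so $z=C$.

\begin{example}[Pseudo-Bids]
\label{ex:pseudo}
Let Assumptions \ref{ass:W} and \ref{ass:supply} hold. In each cell, the
solution constructed in the appendix divides its supply among the
contracts in fixed proportions. Almost everywhere, it buys at the rate
$h_j^+(\mu_{jk},t)$ before some switching time and at the rate
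$h_j^-(\mu_{jk},t)$ afterwards. Its bids are therefore determined by
$\rho$ and at most one switching time per cell. If $\mu_{jk}>0$ and
$\Lambda_j(\cdot,t)$ is strictly convex on the part of its domain above
$W_j(0,t)$, the maximizer defining $h_j(\mu_{jk},t)$ is unique. The two
rates then coincide and there is no switch.

In a second price auction, for $p,x\ge0$,
\[
  pW(x)-f^{2nd}(x)=\int_0^xW(u)\d u+(p-x)W(x)\le\int_0^pW(u)\d u,
\]
with equality at $x=p$. Negative bids do no better than $0$, so
$h(p)=\int_0^pW(u)\d u$. When $\mu_{jk}>0$ the optimal rate is therefore
$W_j(\mu_{jk},t)$, which the bid $\mu_{jk}$ obtains at least cost. When
$\mu_{jk}=0$, the bid $0$ is free and wins at least the rate required.
Hence the piecewise constant bids $x_{ij}(t)=\mu_{jk}$ are optimal, as
found in \cite{kmm20,kmm}.
\end{example}

\begin{remark}[Convex Reformulation]
If the $\Lambda_j(\cdot,t)$ are convex, then \eqref{eqn:P} is a convex
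problem and $V^\star=P^\star$ even without adequate supply. This is the
Jensen argument of \cite{kmm}: given $(x,\gamma)$, put
$r_{ij}=\gamma_{ij}W_j(x_{ij})$, and use $\Lambda_j(0)=0$ and
\eqref{eqn:cheapest} to get
$\Lambda_j(\sum_ir_{ij})\le\sum_i\gamma_{ij}f_j(x_{ij})$. Our proof does
not need this fact.
\end{remark}

\subsection{Regularity in Time}
\label{sec:regularity}
The statement in \cite{kmm} promises an $L_2$ solution without saying how
$W_j$ may depend on $t$. Part (a) below shows that some hypothesis is
needed. Part (b) shows that ours already follows from the growth
condition on which the direct method in $L_2$ relies.

\begin{proposition}[Square Integrability]
\label{prop:L2}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There is a second price instance satisfying Assumptions
  \ref{ass:W} and \ref{ass:supply} in which the infimum of
  \eqref{eqn:P} over feasible $L_2$ plans is not attained.
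\item Let $W_j$ satisfy Assumption \ref{ass:W} with ``integrable''
  weakened to ``measurable''. Suppose that
  $\int_0^{T^j}\Lambda_j(s(t),t)\d t\to\infty$ as $\|s\|_2\to\infty$ over
  non-negative $s\in L_2[0,T^j]$. Then $W_j(x,\cdot)\in L_2[0,T^j]$ for
  every $x$. The converse is false.
\end{enumerate}
\end{proposition}

\section{Conclusions}
\label{sec:conclusion}
Under Assumptions \ref{ass:W} and \ref{ass:supply}, an optimal bidding
plan can be built directly from a maximizer of the finite dual. The
auction rule matters chiefly through \eqref{eqn:overbid}, which bounds
the useful supply at each instant and so removes the need for compactness
in a function space. Ties between contracts are settled by a nearest
point in a polytope. Ties between bids are settled by a switching time,
which is why convex acquisition costs are not required.

\appendix
\section{Proofs}

\subsection{Proofs of Main Results}
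\label{app:main}

\begin{proof}[Proof of Proposition \ref{prop:cell}]
Fix $t$. If $p\ge0$ and $s>W(p)$ has finite cost, then
\eqref{eqn:overbid} with $x=W^{-1}(s)$, followed by \eqref{eqn:cheapest},
gives
\[
  ps-\Lambda(s)\le pW(p)-f(p)\le pW(p)-\Lambda(W(p)).
\]
By continuity, the supremum defining $h(p)$ is therefore attained at some
$\sigma(p)\in[0,W(p)]$. For $p<0$ the same holds with $\sigma(p)=0$. In
particular $0\le h(p,t)\le p_+W(p,t)$. Also $h(p,\cdot)$ is measurable,
since for $p\ge0$ it equals
$\sup_{x\in\mathbb{Q}}[pW(x,\cdot)-f(x,\cdot)]$. So $H$ is finite, and it
inherits the other listed properties from $h$.

Now fix $p\ge0$. Since $h(v)\ge h(u)+(v-u)\sigma(u)$ for all $u,v$, the
number $\sigma(p+\epsilon)$ lies between
\[
  \frac{h(p+\epsilon)-h(p)}{\epsilon}\quad\text{and}\quad
  \frac{h(p+2\epsilon)-h(p+\epsilon)}{\epsilon}.
\]
Both quotients tend to $h^\pm(p)$ as $\epsilon\to0^\pm$. Passing to the
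limit in
$h(p+\epsilon)=(p+\epsilon)\sigma(p+\epsilon)-\Lambda(\sigma(p+\epsilon))$
shows that both slopes are maximizers:
\begin{equation}
\label{eqn:slopes}
  0\le h^\pm(p)\le W(p),\qquad\Lambda(h^\pm(p))=p\,h^\pm(p)-h(p).
\end{equation}

The first quotient is measurable in $t$, and lies in $[0,h(p+1,t)]$ for
$0<|\epsilon|\le1$. Hence $h^\pm(p,\cdot)$ is measurable, and
$H^\pm(p)=\int_{I_k}h^\pm(p,t)\d t$ by dominated convergence. Let
$s(t)=h^+(p,t)$ for $t<\tau$ and $s(t)=h^-(p,t)$ for $t\ge\tau$. As
$\tau$ runs over $[T_{k-1},T_k]$, the integral of $s$ moves continuously
from $H^-(p)$ to $H^+(p)$, so it equals $q$ for some $\tau$. Integrating
the identity in \eqref{eqn:slopes} gives the stated cost.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:duality}]
\textit{Step 1: weak duality.} Let $(\rho,\mu)$ be feasible for
\eqref{eqn:D}. Then $\mu\ge0$, so the dual objective is the finite
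concave function $\<\rho,C\>-\sum_{j,k}H_{jk}(\mu_{jk})$. For $t\in I_k$,
with sums over $i\in\B_{jk}$, plans for \eqref{eqn:P} and \eqref{eqn:TP}
satisfy respectively
\begin{align}
  \sum_i\rho_ir_{ij}\le\mu_{jk}s_j
    &\le\Lambda_j(s_j)+h_j(\mu_{jk}),\label{eqn:fenchel}\\
  \sum_i\rho_i\gamma_{ij}W_j(x_{ij})
    &\le\sum_i\gamma_{ij}f_j(x_{ij})+h_j(\mu_{jk}).\notag
\end{align}
The second line uses $\mu W(x)\le f(x)+h(\mu)$, which follows from
\eqref{eqn:cheapest}, together with $h\ge0$ and $\sum_i\gamma_{ij}\le1$.
Integrate and sum over cells. Every plan with cost $J$ and deliveries $z$
then satisfies (with $0\cdot\infty=0$)
\begin{equation}
\label{eqn:weak}
  \<\rho,z\>-\sum_{j,k}H_{jk}(\mu_{jk})\le J .
\end{equation}
Feasible plans have $z\ge C$, so $D^\star\le V^\star$. By
\eqref{eqn:bids}, $V^\star\le P^\star$. This proves (a).

\medskip\noindent
\textit{Step 2: the pseudo-bids.} Define the continuous function
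\[
  \Phi(\rho)=\<\rho,C\>-\sum_{j,k}H_{jk}\Bigl(\max_{i\in\B_{jk}}\rho_i\Bigr),
  \qquad\rho\in\R^N.
\]
The plan of Assumption \ref{ass:supply} has constant bids, hence a finite
cost $J_0$, and it has $z_i\ge C_i+\delta$ for some $\delta>0$ and all
$i$. By \eqref{eqn:weak}, $\Phi(\rho)\le J_0-\delta\sum_i\rho_i$ on
$\R_+^N$, so $\Phi$ attains a maximum over $\R_+^N$. This is a maximum
over all of $\R^N$, because $C\ge0$ and $H_{jk}(p)=H_{jk}(p_+)$ give
$\Phi(\rho)\le\Phi(\rho_+)$. Fix a maximizer $\rho\ge0$, and put
\[
  \mu_{jk}=\max_{i\in\B_{jk}}\rho_i,\qquad
  \E_{jk}=\{i\in\B_{jk}:\rho_i=\mu_{jk}\}.
\]

\medskip\noindent
\textit{Step 3: the allocation.} Let $Y$ be the set of arrays
$y_{ijk}\ge0$ such that, in every cell,
\[
  y_{ijk}=0\ \text{ for } i\notin\E_{jk},\qquad
  H_{jk}^-(\mu_{jk})\le\sum_iy_{ijk}\le H_{jk}^+(\mu_{jk}).
\]
Since $0\le H_{jk}^-\le H_{jk}^+<\infty$, this is a non-empty compact
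polytope. Write $z_i(y)=\sum_{j,k}y_{ijk}$. Choose $y\in Y$ to minimize
the Euclidean norm of $d=C-z(y)$. Differentiating the squared norm along
the segment from $y$ to any $y'\in Y$ gives
\begin{equation}
\label{eqn:nearest}
  \<d,z(y')\>\le\<d,z(y)\>.
\end{equation}

In each cell pick $i(j,k)\in\E_{jk}$ with the largest $d_i$. For all
small $\epsilon>0$,
\[
  \max_{i\in\B_{jk}}(\rho_i+\epsilon d_i)=\mu_{jk}+\epsilon\,d_{i(j,k)}.
\]
Define $y'\in Y$ by giving contract $i(j,k)$ the amount
$H_{jk}^+(\mu_{jk})$ if $d_{i(j,k)}\ge0$ and $H_{jk}^-(\mu_{jk})$
otherwise, and giving the other contracts nothing from that cell. By the
maximality of $\rho$, the choice of $y'$, and \eqref{eqn:nearest},
\[
  0\ \ge\ \lim_{\epsilon\downarrow0}
     \frac{\Phi(\rho+\epsilon d)-\Phi(\rho)}{\epsilon}
   \ =\ \<d,C-z(y')\>\ \ge\ \<d,C-z(y)\>\ =\ \|d\|^2 .
\]
Hence $z(y)=C$.

\medskip\noindent
\textit{Step 4: the bids.} In each cell, apply Proposition
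\ref{prop:cell} with $p=\mu_{jk}$ and $q=q_{jk}=\sum_iy_{ijk}$. This
defines $s_j$ on $I_k$, and we put $r_{ij}=(y_{ijk}/q_{jk})s_j$ there. If
$q_{jk}=0$, then $s_j$ vanishes almost everywhere on $I_k$, and we take
$s_j=r_{ij}=0$ instead. This plan delivers $z(y)=C$. Since
$\mu_{jk}=\rho_i$ whenever $y_{ijk}>0$, its cost is
\[
  \sum_{j,k}\bigl[\mu_{jk}q_{jk}-H_{jk}(\mu_{jk})\bigr]
  =\<\rho,z(y)\>-\sum_{j,k}H_{jk}(\mu_{jk})=\Phi(\rho).
\]
Thus $P^\star\le\Phi(\rho)\le D^\star$. By (a), all three values equal
$\Phi(\rho)$, and $(s,r)$, $(\rho,\mu)$ and the plan \eqref{eqn:bids} are
optimal. The bound on $s_j$ comes from Proposition \ref{prop:cell}. This
proves (b).

For (c), the map \eqref{eqn:bids} preserves cost and deliveries, and
$V^\star=P^\star$. Moreover, any optimal $(s,r)$ and $(\rho,\mu)$ give
equality in \eqref{eqn:weak}, and hence in \eqref{eqn:fenchel} almost
everywhere. Equality in the second inequality of \eqref{eqn:fenchel} is
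the statement $\mu_{jk}\in\partial\Lambda_j(s_j(t),t)$.
\end{proof}

\subsection{Additional Proofs}

\begin{proof}[Proof of Proposition \ref{prop:L2}]
(a) Take $N=M=T_1=1$, $C_1=e$ and $W(x,t)=e^x\lambda(t)$, where
$\lambda(t)=1/(2\sqrt t)$ for $t>0$ and $\lambda(0)=1$. The bid $2$ gives
adequate supply. By Example \ref{ex:pseudo}, $h(p,t)=(e^p-1)\lambda(t)$
for $p\ge0$. So $\Phi(\rho)=e\rho-e^\rho+1$ for $\rho\ge0$, with maximum
$1$ at $\rho=1$. By Proposition \ref{prop:duality}(c), every feasible
plan of cost $1$ has $s=e\lambda$ almost everywhere, and this is not in
$L_2$. On the other hand, for $0<\eta<1$, bidding $x=1-\ln(1-\sqrt\eta)$
on $[\eta,1)$ and abstaining earlier gives a bounded feasible rate. Its
cost $(1-\sqrt\eta)(xe^x-e^x+1)$ tends to $1$ as $\eta\downarrow0$.

(b) Suppose $w=W_j(x,\cdot)\notin L_2$. Put $w_n=\min(w,n)$, so that
$\|w_n\|_2\to\infty$. The functions $u_n=w_n/\|w_n\|_2$ tend to $0$
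pointwise. For every $\eta>0$, Cauchy--Schwarz gives
$\|u_n\|_1\le\eta T^j+|\{u_n>\eta\}|^{1/2}$, so $\|u_n\|_1\to0$. Now let
$s_n=w_n/\max(1,\|w_n\|_1)$. Since $s_n\le w$, we have
$\Lambda_j(s_n(t),t)\le x_+s_n(t)$, so $s_n$ costs at most $x_+$. But
\[
  \|s_n\|_2=\min\bigl(\|w_n\|_2,\ 1/\|u_n\|_1\bigr)\to\infty,
\]
contradicting the growth condition.

To see that the converse fails, take $W(x,t)=e^x$ for $t\in[0,1]$, and
let $s_n$ equal $n$ on $[0,n^{-3/2}]$ and $0$ elsewhere. Then
$\|s_n\|_2=n^{1/4}\to\infty$, while in either auction the cost is at most
$n^{-1/2}\ln n\to0$.
\end{proof}

\end{document}
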